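# The Second-order Continuous Newton Method Can Converge to the Global Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space of dimension at least two. We consider the dissipative system $\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ of Attouch and Redont, who left open its minimization properties for a non-convex potential. Given any bounded set of Cauchy data, we construct a bounded $\mathcal C^\infty$ function $\Phi$ such that every trajectory issued from this set converges to the strict global *maximum* of $\Phi$. If $\dim H\ge3$, this maximum is moreover the only critical point. The function depends on the set of data and is flat at its maximum. In dimension one, or in finite dimension once a viscous friction is added, a local maximum attracts only a set of measure zero.

**Keywords:** dissipative dynamical system, Newton method, Hessian-driven damping, non-convex optimization, degenerate critical point, basin of attraction.

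**AMS classification:** 34D05, 37N40, 90C26.

## 1 Introduction

A method for minimizing a non-convex function $\Phi:H\to\mathbb R$ seldom guarantees more than that its limits are critical points. One relies on it because the wrong critical points, and above all the maxima, are expected to attract only exceptional data. The continuous Newton method $\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ fails this test, since every non-degenerate critical point attracts its neighbours. Attouch-Redont [4] added an inertial term to it:

$$\ddot x(t)+\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0,\qquad (x(0),\dot x(0))=(x_0,\dot x_0).\tag{1}$$

Their hypothesis $(\mathcal H)$ is that $\Phi$ is $\mathcal C^2$ and bounded from below, with a Hessian that is Lipschitz continuous on bounded sets. They proved that the solutions are global, that $\nabla\Phi$ tends to $0$ along the bounded ones, and that the system is dissipative:

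$$E=\tfrac12|\dot x+\nabla\Phi(x)|^2+\Phi(x),\qquad \dot E=-|\nabla\Phi(x)|^2.\tag{2}$$

In [4, section 4] they leave open whether (1) has minimization properties for a non-convex potential, as the heavy ball with friction (HBF) of Attouch-Goudou-Redont [3] does.

Both systems belong to the family studied by Alvarez-Attouch-Bolte-Redont [2]:

$$\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0,\qquad\alpha,\beta\ge0.\tag{3}$$

The later results that we know of are favourable. Castera [6], whose work is the closest to ours, showed for $\beta>0$ and isolated critical points that almost no trajectory of (3) converges to a point where the Hessian has a negative eigenvalue. See also Goudou-Munier [7] for HBF, and Maulen-Soto-Fadili-Ochs [9] for a variable friction. Achour-Hryniewicz-Westdickenberg [1] treat a class of more degenerate saddles for the gradient flow. These results leave aside the maxima at which the Hessian vanishes. Such maxima are harmless for the gradient flow and, in finite dimension, for (3) with $\alpha>0$ (proposition 4.1).

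We show that they are not harmless for (1). As soon as $\dim H\ge2$, the global maximum of a smooth function can attract an arbitrarily large ball of Cauchy data, data at rest included (theorem 2.1). Convergence to a maximum is known for the stochastic gradient method, where it is caused by the noise and the step size (Ziyin-Li-Simon-Ueda [12]). We know of no earlier example, with an open basin, for a system of the form (3).

Flat potentials made of nested rings go back to Painlevé's example in the stability theory of equilibria (see Palamodov [10]). Bolte-Pauwels [5] use nested constructions for counterexamples in convex optimization. Here the rings must let a whole open set of trajectories through, although the damping becomes extremely weak.

## 2 Convergence to a Maximum

Our main result is the following.

**Theorem 2.1** *Let $\dim H\ge2$, let $B\subset H\times H$ be bounded, and let $0<\gamma<1$. There exist a point $\bar x$ and a bounded $\mathcal C^\infty$ function $\Phi:H\to\mathbb R$, whose derivatives are bounded on bounded sets (so that $(\mathcal H)$ holds), with the following properties:*

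(i) *$\Phi(x)<\Phi(\bar x)$ for every $x\ne\bar x$.*

(ii) *For every $(x_0,\dot x_0)\in B$, the solution of (1) converges strongly to $\bar x$.*

(iii) *For these data, $\Phi(\bar x)-\Phi(x_0)\ge\frac\gamma2|\dot x_0+\nabla\Phi(x_0)|^2>0$.*

(iv) *If $\dim H\ge3$, then $\bar x$ is the only critical point of $\Phi$.*

In this section we build a plane potential with one trajectory going to its maximum. In section 3 we make this trajectory attracting and complete the proof.

As in [2], we eliminate the Hessian. With $p=\dot x+\nabla\Phi(x)$, equation (1) reads $\dot x=p-\nabla\Phi(x)$, $\dot p=-\nabla\Phi(x)$. Suppose that in some region $\Phi=\rho^2\varepsilon^2\,V\circ T+\text{const}$, where $T$ is a similarity of ratio $1/\rho$. Measuring lengths in the unit $\rho$, time in the unit $1/\varepsilon$ and momenta in the unit $\rho\varepsilon$, we get

$$\dot x=p-\varepsilon\nabla V(x),\qquad\dot p=-\nabla V(x).\tag{4}$$

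The case $\varepsilon=1$ shows that (1) is invariant under a change of scale.

The trajectory will cross a sequence of nested cells, each made of three parts.

- A *ring* holds it for a great many turns. At almost no cost in energy, this erases every perturbation except that of the exit angle.
- A *lens* turns the remaining perturbation into one that the next ring erases.
- A *ramp* converts almost all the kinetic energy into height.

The $k$-th cell, for $k$ large, has the parameters

$$\varepsilon=\varepsilon_k=1/k!,\qquad\rho_k=100^{-k},\qquad w=k^{-5},\qquad\ell=\log(1/\varepsilon)\in[k,k^2].$$

The letter $C$ denotes constants independent of $k$. The symbols $O$ and $o$ refer to $k\to\infty$, uniformly in the other variables. A function depending on $k$ is *moderate* if it and each of its derivatives is bounded by a power of $k$, which may depend on the order. The product of $\varepsilon$ and a moderate function is $O(\sqrt\varepsilon)$.

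We fix a smooth non-increasing function $\zeta$, equal to $1$ on $]-\infty,\frac12]$ and to $0$ on $[\frac34,+\infty[$, and we set $\chi(u)=\zeta(|u|)$.

### 2.1 The ring

Let $(r,\theta)$ be polar coordinates in $\mathbb R^2$, let $q=\langle p,x\rangle/r$, and let $L=x\wedge p$. For a radial potential $U(r)$, system (4) becomes

$$\dot r=q-\varepsilon U',\qquad\dot q=\frac{L^2}{r^3}-U',\qquad\dot L=-\frac{\varepsilon U'}{r}L,\qquad\dot\theta=\frac L{r^2}.\tag{5}$$

We prescribe the approximate radial speed $s$ of a solution and deduce $U$ from it. Set

$$s(r)=(\varepsilon k^{-4})^{\chi((r-1)/w)},\qquad f=\varepsilon/s.$$

Then $s\le1$ and $\varepsilon\le f\le k^4$. Moreover $s=1$ for $|r-1|\ge3w/4$, and $f=k^4$ for $|r-1|\le w/2$. The function $\log s$ is moderate, hence so are $s$ and $f$. Integrating over $|r-1|\le w$, we have

$$\int\frac{|s'|}s\,dr\le4\ell,\qquad\int f\,dr\le\frac2k,\qquad k^3\le\int f^2\,dr\le2k^3.\tag{6}$$

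The second integral will govern the loss of energy, and the third the damping of perturbations.

Define $c(r)$, for $|r-1|\le2w$, by

$$\frac{rc'}{2c}+\frac32=cf+\varepsilon(1-cf)(\varepsilon c'-s'),\qquad c(1)=1.\tag{7}$$

This equation is linear in $c'$. As long as $\frac12\le c\le2$, the coefficient $r/(2c)-\varepsilon^2(1-cf)$ of $c'$ exceeds $\frac15$, and

$$c'=\frac{2c^2f-3c}{r}+O(\sqrt\varepsilon)=O(k^4).\tag{8}$$

So $c$ exists on the whole interval and $c=1+O(1/k)$. Differentiating (7) repeatedly shows that $c$ is moderate. Now set

$$Q=\varepsilon c-s,\qquad\Lambda=\tfrac12\log(cr^3),\qquad v=\frac s{1-\varepsilon Q'},\qquad g=c+vQ'.$$

These functions are moderate, $v=(1+o(1))s$, and $g=c-ss'+O(\sqrt\varepsilon)$. The definitions and (7) give the exact identities

$$Q-\varepsilon g=-v,\qquad-vQ'=c-g,\qquad r\Lambda'=cf+\varepsilon(1-cf)Q'=\frac{\varepsilon g}v.\tag{9}$$

Finally, let $U$ vanish for $r\ge1+2w$ and satisfy $U'=\chi\big(\frac{r-1}{2w}\big)g$. Thus $U'=g$ for $|r-1|\le w$, and $U$ is constant for $r\le1-2w$.

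**Lemma 2.1** *The function $U$ is moderate, $U=\frac12(1-s^2)+o(1)$, and $U'=1+o(1)$ wherever $s\le\varepsilon^{1/4}$. System (5) has a solution, called the reference solution, with the following properties:*

- *It comes from infinity along a straight line, crosses the annulus $|r-1|\le2w$ with $r$ decreasing, and goes on along a chord of the inner disc.*
- *For $|r-1|\le w$ it satisfies $q=Q(r)$, $\log L=\Lambda(r)$ and $\dot r=-v(r)$.*
- *The line and the chord are at distance $1/\sqrt2+o(1)$ from the centre. The respective speeds $\sigma_k^-$ and $\sigma_k^+$ are $\sqrt2+o(1)$.*
- *It crosses each of the two zones $w\le|r-1|\le2w$ in time $O(w)$, and the Hessian of $U$ is $O(1/w)$ there.*

*Proof.* The assertions on $U$ follow from $g=c-ss'+O(\sqrt\varepsilon)$. By (9), the formulas of the second item define a solution of (5). At $r=1\pm w$ it has $q=-1+o(1)$ and $L=1+o(1)$.

In the two zones we have $s=1$, so that $g$ and $g'$ are $O(1)$. Hence $U'=O(1)$ and $U''=O(1/w)$ there. The solution, continued forward and backward, therefore crosses the zones in time $O(w)$, while $q$ and $L$ change by $o(1)$. Beyond them the motion is uniform, with speed $|p|=(q^2+L^2/r^2)^{1/2}$, on a line at distance $L/|p|$ from the centre. $\triangle$

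### 2.2 The lens and the ramp

Let $\xi=(\xi_1,\xi_2)$ be orthonormal coordinates centred at the midpoint of the chord, with the $\xi_1$-axis in the direction of motion. Put $d=1/30$ and

$$P(\xi_1)=\nu_k+(\sigma_k^+-\nu_k)\,\zeta\Big(\frac{\xi_1}d+2\Big),\qquad\nu_k=\frac{\sigma_{k+1}^-}{100(k+1)}.$$

Let $h(\xi_1)$ vanish for $\xi_1\le-2d$ and satisfy $h'=-PP'/(1-\varepsilon P')\ge0$. Fix $\lambda_*$ with $d\sqrt{\lambda_*}>10\pi$. For a number $\lambda_k\in[0,\lambda_*]$, to be chosen in lemma 3.3, the potential of the cell is

$$V_k=U+\frac{\lambda_k}2\,\xi_2^2\,\chi\Big(\frac{\xi_1}d+5\Big)\chi\Big(\frac{\xi_2}w\Big)+h(\xi_1)\,\chi\Big(\frac{|\xi|}{6d}\Big).$$

The last two terms are the lens and the ramp. Their supports are disjoint and lie in the disc where $U$ is constant. All our estimates will be uniform with respect to the $\lambda_k$.

**Lemma 2.2** *The function $V_k$ is moderate. It equals a constant $M_k=1+o(1)$ on the disc $|\xi|\le d$, and $V_k\le M_k$ everywhere. Whatever $\lambda_k$, the reference solution follows the $\xi_1$-axis and enters this disc with speed $\nu_k$, a time $O(k)$ after leaving the ring. The Hessian of $V_k$ is $O(1)$ on that segment.*

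*Proof.* We have $h=\frac12((\sigma_k^+)^2-P^2)+O(\varepsilon)$, so the ramp has height $1+o(1)$. On the other hand $U\le\frac12+o(1)$, while the lens and the inner value of $U$ are $o(1)$. This gives the assertions on $M_k$.

The gradient of the lens vanishes on the axis. On the ramp, $p=(P(\xi_1),0)$ and $\dot\xi_1=P/(1-\varepsilon P')$ solve (4), and $\dot\xi_1\ge\nu_k/2$. The bounds on the derivatives are read from the formula for $V_k$. $\triangle$

### 2.3 The plane potential

We denote by $X$ the original variable in $\mathbb R^2$. For $k\ge k_0$, with $k_0$ large, the $k$-th cell is placed by a similarity $T_k$ of ratio $1/\rho_k$. It occupies the disc $D_k=\{|T_kX|\le2\}$.

We choose $T_{k+1}$ so that the oriented incoming line of cell $k+1$ is the $\xi_1$-axis of cell $k$, and so that its centre lies on the $\xi_2$-axis. In the coordinates of cell $k$ we then have

$$D_{k+1}\subset\{|\xi|\le3/100\}\subset\{|\xi|<d\}\subset\{r\le3/4\}.$$

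We take the common point of the $D_k$ as origin. Thus $\rho_k/5\le|X|\le2\rho_k$ on the $k$-th ring. Consider the series

$$\sum_{k\ge k_0}\rho_k^2\varepsilon_k^2\,\big(V_k(T_kX)-M_k\big).\tag{10}$$

The derivatives of order $m$ of its $k$-th term are bounded by $C_m^k/(k!)^2$. So the sum is $\mathcal C^\infty$ with bounded derivatives. That term is non-positive, vanishes on $D_{k+1}$, and is a negative constant outside $D_k$. Hence the sum is negative except at the origin, where it vanishes with all its derivatives.

On $D_k\setminus D_{k+1}$, in the units of cell $k$, equation (1) is system (4) with $V=V_k$. Since $\rho_k\varepsilon_k\nu_k=\rho_{k+1}\varepsilon_{k+1}\sigma^-_{k+1}$, the reference solutions fit together into one trajectory, which tends to the origin. Let $\sigma=\rho_{k_0}\varepsilon_{k_0}\sigma_{k_0}^-$ be its incoming speed. Outside $D_{k_0}$ the sum (10) equals $-(1+o(1))\sigma^2/2$, as $k_0\to\infty$.

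It remains to start this trajectory from rest.

**Lemma 2.3** *For small $\tau>0$ there is a smooth compactly supported $\Phi_0:\mathbb R^2\to\mathbb R$, with $|\Phi_0|\le C\tau$, having the following property. Some trajectory of (1) for $\Phi_0$ starts at rest from a point where $|\nabla\Phi_0|=1$, and ends in a uniform rectilinear motion whose speed is within $C\tau$ of $1$.*

*Proof.* Choose a smooth $p=(p_1,p_2)$ on $[0,+\infty[$, constant for $t\ge3\tau$, with $|\dot p_1|,|\dot p_2|\le1$. We require that $p_1=1-t$ on $[0,2\tau]$, and that $p_2$ be non-decreasing, zero on $[0,\tau]$ and positive afterwards. Set $x(t)=\int_0^t(p+\dot p)$.

Then $x(t)=(-t^2/2,0)$ for $t\le\tau$, and $\dot x_2>0$ for $t>\tau$. So the image of $x$, prolonged by the segment $[0,\tau[\times\{0\}$, is a smooth embedded curve ending in a half-line.

At $x(t)$ we prescribe the gradient $-\dot p(t)$ and the value $\varphi(t)=\int_t^\infty\langle\dot p,\dot x\rangle$. These data are compatible, they vanish for $t\ge3\tau$, and $|\varphi|\le C\tau$. For $t\le\tau$ they are those of the function $\varphi(0)+x_1$, which we also use on the added segment. Extend them affinely along the normals in a thin tubular neighbourhood, and multiply by a cut-off equal to $1$ near the image of $x$.

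The resulting function satisfies $\dot x=p-\nabla\Phi_0(x)$ and $\dot p=-\nabla\Phi_0(x)$, with $\dot x(0)=0$. $\triangle$

We rescale $\Phi_0$ so that the final speed is $\sigma$. We then move it far upstream, so that the final half-line is carried by the incoming line of cell $k_0$. Let $\Phi_1$ be the sum of this function and of (10), and let $X_0$ be the starting point.

For $\tau$ small and $k_0$ large, $\Phi_1$ is still negative away from the origin, and

$$-\Phi_1(X_0)>\tfrac\gamma2|\nabla\Phi_1(X_0)|^2>0.\tag{11}$$

The trajectory starting at rest from $X_0$, which we call the *reference trajectory*, tends to the maximum of $\Phi_1$.

## 3 Stability of the Trajectory

Write $H=\mathbb R^2\times H_1$, where $H_1$ may be $\{0\}$. To confine the motion near the plane we add, in cell $k$, the term

$$W_k(x,y)=\tfrac12\,\mu(r)\,|y|^2\,\chi(|y|/\rho_k^2),\qquad\mu=f\,\chi(s\,\varepsilon^{-1/4}).$$

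The function $\mu$ is moderate, because $\log s$ is moderate and $u\mapsto\chi(e^u)$ has bounded derivatives. Hence $W_k$ and $\partial_rW_k$ are $o(1)$, and the derivatives of order $m$ of $W_k$ are at most $C_m^k$. Therefore

$$\Phi_2(X,Y)=\sum_{k\ge k_0}\rho_k^2\varepsilon_k^2\,W_k(T_kX,Y/\rho_k)$$

is smooth with bounded derivatives. In 3.1 and 3.2 the potential is $\Phi_1(X)+\Phi_2(X,Y)$. The reference trajectory, with $Y=0$, is still a solution.

Let $\Sigma_k$ and $\Sigma_k'$ be the hypersurfaces $r=1+w$ and $r=1-w$ of the phase space of cell $k$. On each of them we use the coordinates

$$Z=(\theta,\ q,\ \log L,\ y,\ p_y)-(\text{their reference values}),$$

where $p_y$ is the component of the momentum in $H_1$. Near $Z=0$, the flow defines maps $R_k:\Sigma_k\to\Sigma_k'$ and $G_k:\Sigma_k'\to\Sigma_{k+1}$.

We call such a sequence of maps $F_k$ *tame* if there is $C$ such that, for $k$ large and $|Z|\le\varepsilon_k^C$, the point $F_k(Z)$ is defined and:

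- $\|DF_k(0)\|\le\varepsilon_k^{-C}$ and $|F_k(Z)-DF_k(0)Z|\le\varepsilon_k^{-C}|Z|^2$;
- the orbit from $Z$ to $F_k(Z)$ takes a time at most $\varepsilon_k^{-C}$ and stays within $\varepsilon_k^{-C}|Z|$ of the corresponding reference arc.

Compositions of tame sequences are tame. The notion is the same in the original units and in those of cells $k$ and $k+1$.

**Lemma 3.1** *Let $M\ge1$. Consider $dZ/du=\mathcal A(u)Z+\mathcal N(u,Z)$ on an interval of length at most $M$. Assume that the forward propagators $\mathcal U$ of the linear part have norm at most $M$, and that $|\mathcal N(u,Z)|\le M|Z|^2$ for $|Z|\le1/M$. If the initial value satisfies $|Z_0|\le1/(8M^4)$, then on the whole interval*

$$|Z|\le2M|Z_0|,\qquad|Z-\mathcal UZ_0|\le4M^5|Z_0|^2.$$

*Proof.* As long as the first inequality holds, the variation of constants formula gives the second. The second gives $|Z|\le\frac32M|Z_0|$, so the first persists. $\triangle$

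### 3.1 Crossing a ring

Let $\partial_\theta$ be the first basis vector in the coordinates $Z$.

**Lemma 3.2** *The sequence $R_k$ is tame. There are linear forms $\omega_k$, independent of the lenses, such that for every $m$*

$$DR_k(0)Z=\omega_k(Z)\,\partial_\theta+O(\varepsilon_k^m)|Z|.$$

*Proof.* Near the reference arc, the equations are (5), with $g+\frac12\mu'|y|^2$ in place of $U'$, together with $\dot y=p_y-\varepsilon\mu y$ and $\dot p_y=-\mu y$. We take $r$ as the independent variable. For $|Z|\le\varepsilon^2$ we have $|\dot r|\ge v/2\ge\varepsilon^2$. So the first and second derivatives in $Z$ of the new right-hand side are at most $\varepsilon^{-C}$. By lemma 3.1, it is enough to study the linearized equations.

We linearize at fixed $r$, and then return to the time of the reference solution:

$$dt=\frac{|dr|}v=(1+o(1))\frac f\varepsilon\,|dr|.\tag{12}$$

This gives

$$\frac d{dt}\delta q=-Q'\,\delta q+2c\,\delta\log L,\qquad\frac d{dt}\delta\log L=-\Lambda'\,\delta q,$$

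and the equations for $(y,p_y)$ are unchanged. By (9), both pairs have the form

$$\dot u_1=-(\varepsilon ab+\kappa_1)u_1+au_2,\qquad\dot u_2=-(b+\kappa_2)u_1,\tag{13}$$

with the following coefficients.

| $(u_1,u_2)$ | $a$ | $b$ | $\kappa_1$ | $\kappa_2$ |
|---|---|---|---|---|
| $(\delta q,\ \delta\log L)$ | $2c$ | $cf/r$ | $Q'-\varepsilon ab$ | $\varepsilon(1-cf)Q'/r$ |
| $(\delta y,\ \delta p_y)$ | $1$ | $f$ | $\varepsilon(\mu-f)$ | $\mu-f$ |

In both cases $1\le a\le3$ and $b=(1+o(1))f$. We claim that

$$\kappa:=|\kappa_1|+|\kappa_2|f^{-1/2}+\Big|\frac d{dt}\log\frac ab\Big|\qquad\text{satisfies}\qquad\int\kappa\,dt\le C\ell.\tag{14}$$

The ratio $a/b$ is $2r/f$ or $1/f$, so the last term is controlled by (6).

For the first pair, (8) gives $\kappa_1=-s'+O(\varepsilon)$. By (6) and (12), $\int|\kappa_1|\,dt\le C\ell$ and $\int|Q'|\,dt\le Ck^3$. Since $\varepsilon\le f\le k^4$, we also have $|\kappa_2|f^{-1/2}\le C\sqrt\varepsilon\,|Q'|$, whose integral is $o(1)$.

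For the second pair, $|\mu-f|\le f$, and $\mu=f$ unless $f\le2\varepsilon^{3/4}$. By (12), the first two terms of $\kappa$ contribute at most

$$C\int_{\{f\le2\varepsilon^{3/4}\}}\big(f^2+\varepsilon^{-1}f^{3/2}\big)\,dr=o(1).$$

This proves (14).

We now use the classical device of an energy with a cross term (see Haraux [8]):

$$N=|u_1|^2+\frac ab|u_2|^2-\varepsilon\langle u_1,u_2\rangle.$$

Since $\varepsilon^2b/a=o(1)$, the cross term is $o(1)$ times the sum of the other two. If $\kappa_1$, $\kappa_2$ and the variation of $a/b$ are disregarded, the derivative of $N$ along (13) is

$$-\varepsilon b\Big[(2a-1)|u_1|^2+\frac ab|u_2|^2-\varepsilon a\langle u_1,u_2\rangle\Big]\le-\tfrac12\varepsilon fN.$$

The disregarded terms are at most $C\kappa N$. Hence

$$\dot N\le\big(-\tfrac12\varepsilon f+C\kappa\big)N.$$

Moreover, $N$ and $|u_1|^2+|u_2|^2$ agree up to a factor $C/\varepsilon$. By (14), all the forward propagators of (13) have norm at most $\varepsilon^{-C}$.

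Over the whole ring, (6) and (12) give $\int\varepsilon f\,dt\ge k^3/2$. So the propagator across the ring has norm at most $\varepsilon^{-C}e^{-k^3/8}$. This is $O(\varepsilon^m)$ for every $m$, because $\ell\le k^2$.

Finally, $\theta$ appears in no right-hand side, and $|d\,\delta\theta/dr|\le\varepsilon^{-C}(|\delta q|+|\delta\log L|)$. So the propagators of the full linearized system are at most $\varepsilon^{-C}$, and $R_k$ is tame. We take for $\omega_k$ the $\theta$-component of $DR_k(0)$. $\triangle$

### 3.2 From one ring to the next

**Lemma 3.3** *The sequence $G_k$ is tame, and $\lambda_k\in[0,\lambda_*]$ can be chosen so that*

$$\omega_{k+1}\big(DG_k(0)\,\partial_\theta\big)=0.\tag{15}$$

*Proof.* We use the units of cell $k$ until the reference trajectory enters $D_{k+1}$, and those of cell $k+1$ afterwards. By lemmas 2.1 and 2.2, the time integral of $1+\|\nabla^2V\|$ along each of these two arcs is $O(k)$. By Gronwall's inequality, the linear propagators are at most $e^{Ck}\le\varepsilon^{-C}$. Lemma 3.1 therefore applies to the flow over the reference times.

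It remains to project the end point onto $\Sigma_{k+1}$ along the flow. There $\dot r=-1+o(1)$ and the vector field is moderate, so the implicit function theorem gives the required bounds. Thus $G_k$ is tame.

We now follow the variation $\partial_\theta$. By rotational invariance, before the lens it is the infinitesimal rotation of $(x,p)$ about the centre of the ring. In the frame $(\xi_1,\xi_2)$ it therefore has $\delta p_1=0$ and $\delta p_2\ne0$. Its component $\delta\xi_1$ is a multiple of the vector field, which the projection onto $\Sigma_{k+1}$ annihilates. In the lens, the remaining components obey

$$\delta\dot\xi_2=\delta p_2-\varepsilon\lambda_k\chi\,\delta\xi_2,\qquad\delta\dot p_2=-\lambda_k\chi\,\delta\xi_2,\qquad\chi=\chi(\xi_1/d+5).$$

So the left-hand side of (15) is a linear form, independent of the lenses, evaluated on the vector $(\delta p_2,\delta\xi_2)$ at the exit of the lens. It is enough to show that this vector meets every line through the origin as $\lambda_k$ varies.

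Let $\phi$ be its polar angle, followed continuously in time. Changing the sign of the variation if necessary, we may assume $\phi\in[0,\pi[$ at the entrance. Whenever $\delta\xi_2=0$ we have $\dot\phi=1$, so $\phi$ crosses the multiples of $\pi$ only upwards.

For $\lambda_k=0$, the function $\delta\xi_2$ is affine, and $\phi<2\pi$ at the exit. For $\lambda_k=\lambda_*$, it solves $\ddot u+\varepsilon\lambda_*\dot u+\lambda_*u=0$ during a time at least $d/2$. It then has at least four zeros, and $\phi\ge3\pi$ at the exit. The intermediate value theorem concludes. $\triangle$

From now on the $\lambda_k$ satisfy (15).

**Corollary 3.1** *There is $A>0$ such that the following holds for all large $k$, where $\mathcal B_k$ is the ball $|Z|<\varepsilon_k^A$ of $\Sigma_k$. Every trajectory issued from $\mathcal B_k$ reaches $\frac12\mathcal B_{k+2}$, in a time bounded in terms of $k$. Meanwhile its position $(X,Y)$ stays within $\varepsilon_k$ of the corresponding reference arc.*

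*Proof.* The sequence $F_k=G_{k+1}\circ R_{k+1}\circ G_k\circ R_k$ is tame. By lemma 3.2 and (15), $\|DF_k(0)\|=O(\varepsilon_k^m)$ for every $m$. If $A$ is large enough, then for $k$ large and $Z\in\mathcal B_k$,

$$|F_k(Z)|\le\varepsilon_k|Z|+\varepsilon_k^{-C}|Z|^2\le2\varepsilon_k^{A+1}<\tfrac12\varepsilon_{k+2}^A.$$

The last inequality holds because $\varepsilon_k/\varepsilon_{k+2}=(k+1)(k+2)$. The other assertions follow from tameness. $\triangle$

### 3.3 Proof of theorem 2.1

We fix $k_0$ large. If $\dim H=2$, we take $\Phi=\Phi_1$, and everything concerning $\psi$ below is to be ignored. If $\dim H\ge3$, we choose a unit vector $e\in H_1$ and set

$$\Phi(X,Y)=\Phi_1(X)\,\zeta\Big(\frac{\langle Y,e\rangle}{|X|^2}\Big)+\Phi_2(X,Y)-\psi\big(S(X,Y)\big),\tag{16}$$

$$S(X,Y)=|X|^2+\big|Y-|X|^2e\big|^2.$$

The derivatives of the factor $\zeta(\cdot)$ grow at most like powers of $1/|X|$, and $\Phi_1$ is flat at $0$. So the first term extends to a smooth function that is flat on $\{X=0\}$.

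The function $\psi$ is smooth and bounded on $[0,+\infty[$, flat at $0$, with $\psi(0)=0$ and $\psi'>0$ on $]0,+\infty[$. We shall need $\sup\psi$ to be small, and $\psi'$ to be smaller than prescribed positive numbers on a locally finite family of compact intervals of $]0,+\infty[$. For this, take as $\psi'$ a combination of the members of a locally finite smooth partition of unity, with sufficiently small positive coefficients.

We first prove the theorem with $\bar x=0$ and with $B$ replaced by a small ball.

*Maximum.* On the support of the $k$-th term of $\Phi_2$ we have $|Y|\le\rho_k^3$ and $\rho_k/5\le|X|\le2\rho_k$. So this support lies in the open set

$$\Omega_k=\{\rho_{k+3}<|X|<3\rho_k,\ \ |Y|<|X|^2/2\}.$$

On $\Omega_k$ we have $\Phi=\Phi_1+\Phi_2-\psi(S)$, and $S$ takes its values in $I_k=[\rho_{k+3}^2,10\rho_k^2]$.

On that support, $V_k+W_k-M_k\le-\frac12+o(1)$, so $\Phi<0$. Outside these supports, the first term of (16) is non-positive, the second vanishes, and the third is negative except at the origin. This is (i).

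*Critical points.* On the support of $W_k$, lemma 2.1 gives $\partial_r(V_k+W_k)=1+o(1)$. So $\nabla\Phi\ne0$ there if $\psi'$ is small enough on $I_k$. Now consider a point $(X,Y)\ne0$ outside these supports.

- If $\langle Y,e\rangle<|X|^2$, differentiate (16) in the direction $e$. The first term gives a non-negative contribution, since $\Phi_1\le0$ and $\zeta'\le0$. The third gives $2\psi'(S)(|X|^2-\langle Y,e\rangle)>0$.
- If $\langle Y,e\rangle\ge|X|^2$, then $\nabla\Phi=-\psi'(S)\nabla S$. This is not zero, because $S$ is the squared norm composed with a diffeomorphism fixing the origin.

This is (iv).

*Convergence.* The reference arc from $\Sigma_k$ to $\Sigma_{k+2}$ lies in $\{\rho_{k+2}/5\le|X|\le2\rho_k,\ Y=0\}$. As $\varepsilon_k=o(\rho_k^2)$, its $2\varepsilon_k$-neighbourhood is contained in $\Omega_k$.

For fixed $k$, the trajectories of corollary 3.1 take a bounded time and cross $\Sigma_{k+2}$ with a radial speed bounded away from zero. Suppose that $\psi'$ is small enough on $I_k$. Then, by Gronwall's inequality, every trajectory for $\Phi$ issued from $\mathcal B_k$ reaches $\mathcal B_{k+2}$ without leaving $\Omega_k$.

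By induction, a trajectory that meets $\mathcal B_{k_0}$ meets every $\mathcal B_{k_0+2j}$. The crossing times tend to $+\infty$, since an equilibrium cannot be reached in finite time. The sets $\Omega_k$ shrink to the origin, so this trajectory converges strongly to $0$.

The reference trajectory starts at rest from $x_*=(X_0,0)$ and crosses $\mathcal B_{k_0}$ transversally at its centre. Near this compact arc, $S$ stays in a compact interval of $]0,+\infty[$. We take $\psi$ and $\psi'$ small enough on that interval. By continuous dependence and (11), properties (ii) and (iii) then hold for all $(x_0,\dot x_0)$ in some ball of $H\times H$ centred at $(x_*,0)$.

*Scaling.* For $K>0$, the trajectories for the function $x\mapsto K^2\Phi(x_*+x/K)$ are the curves $K(x(t)-x_*)$, where $x(\cdot)$ is a trajectory for $\Phi$. This change of scale preserves (i)-(iv), with $\bar x=-Kx_*$. For $K$ large, it maps the above ball of data onto a ball containing $B$. $\triangle$

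## 4 A Few Remarks

In finite dimension, theorem 2.1 requires a vanishing Hessian at the maximum, the absence of viscous friction, and at least two variables. The first case below is the known argument for strict saddles (see [6]).

**Proposition 4.1** *Let $H=\mathbb R^n$, let $\Phi$ satisfy $(\mathcal H)$, and let $\bar x$ be a local maximum of $\Phi$. The Cauchy data for which the solution of (3) converges to $\bar x$ form a set of measure zero in each of the following cases:*

(i) *$\nabla^2\Phi(\bar x)\ne0$;*

(ii) *$\alpha>0$;*

(iii) *$n=1$ and $(\alpha,\beta)=(0,1)$.*

*Proof.* Assume $\bar x=0$ and $\Phi(0)=0$. With $p=\dot x+\beta\nabla\Phi(x)$, the system reads

$$\dot x=p-\beta\nabla\Phi(x),\qquad\dot p=-\alpha p+(\alpha\beta-1)\nabla\Phi(x).$$

i) The Hessian has an eigenvalue $\lambda<0$. So the linearized system has a positive eigenvalue, a root of $z^2+(\alpha+\beta\lambda)z+\lambda$. By the centre-stable manifold theorem [11], the orbits that remain near the equilibrium lie in a $\mathcal C^1$ submanifold of positive codimension. The basin is covered by countably many images of this submanifold under the flow.

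We may now assume $\nabla^2\Phi(0)=0$. For any fixed $\tau>0$ and $x$ close enough to $0$, Taylor's formula gives

$$0\ge\Phi(x+\tau\nabla\Phi(x))\ge\Phi(x)+\tfrac\tau2|\nabla\Phi(x)|^2.$$

Hence $|\nabla\Phi|^2=o(|\Phi|)$ at the origin.

Let $x(t)\to0$. Then $p(t)\to0$. This is clear if $\alpha>0$. If $\alpha=0$, it follows from $\dot p\to0$, which gives $x(t+1)-x(t)=p(t)+o(1)$. The energy $\frac12|p|^2+(1+\alpha\beta)\Phi$ has derivative $-\alpha|\dot x|^2-\beta|\nabla\Phi|^2$ and tends to $0$, so it is non-negative. Therefore

$$|\nabla\Phi(x(t))|=o(|p(t)|),\qquad t\to+\infty.\tag{17}$$

The Jacobian of the flow is $J(t)=\exp\big(-n\alpha t-\beta\int_0^t\Delta\Phi(x)\big)$. It is enough to find a positive function $m(t)$ such that $|(x,p)|=o(m)$ and $\liminf J/m^{2n}>0$ along every trajectory of the basin. Indeed, if the basin had positive measure, Egorov's theorem would make both properties uniform, at integer times, on a subset of positive measure. The volume of the image of this subset would be both $o(m^{2n})$ and at least a fixed positive multiple of $m^{2n}$.

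ii) By (17), $p$ and $x$ are $O(e^{-3\alpha t/4})$, whereas $J=e^{-n\alpha t+o(t)}$. We take $m=e^{-2\alpha t/3}$.

iii) By (17), along a non-constant trajectory $p$ does not vanish for large $t$, and $\dot x/p\to1$. Then

$$\frac d{dt}\log\frac{\dot x}p=-\Phi''(x)-\frac{\Phi'(x)^2}{p\,\dot x}\le\frac d{dt}\log J.$$

So $J$ is bounded away from $0$, and we take $m=1$. $\triangle$

**Energy.** An HBF trajectory starting at rest never rises above its initial level. For (1), identity (2) gives only

$$\Phi(x(t))\le\Phi(x_0)+\tfrac12|\dot x_0+\nabla\Phi(x_0)|^2,$$

which is the bound used in [4, corollary 2.1]. By theorem 2.1 (iii), if $\dim H\ge2$ the constant $\frac12$ cannot be lowered, even for the limit of a trajectory starting at rest. The same bound explains why $\Phi$ must depend on $B$: data with $E(0)<\max\Phi$ cannot lead to the maximum.

**Critical points.** Theorem 2.1 of [4] states that the gradient tends to zero along bounded trajectories. Under $(\mathcal H)$ and for $\dim H\ge2$, this cannot be completed by a statement that generic trajectories avoid the maxima, however smooth $\Phi$ is. For $\dim H\ge3$ it does not help to assume that the critical points are isolated. Coercivity does not help either. Our trajectories stay in a bounded set, outside which $\Phi$ may be made coercive, and $\bar x$ then remains a strict local maximum.

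**Regularity.** Our potentials are flat at $\bar x$, and in the plane they have other critical points accumulating at $\bar x$. We do not know whether a strict local maximum of a real analytic function can attract an open set of data. Nor do we know whether property (iv) of theorem 2.1 can be obtained for a $\mathcal C^\infty$ function of two variables.
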